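\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{mathrsfs}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textup{(\arabic*)}}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\sempref}[1]{\llbracket #1 \rrbracket_{\mathsf{pref}}}
\newcommand{\ltr}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\Enr}{\mathsf{Enr}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\Msg}[4]{\mathtt{msg}\ #1(#2)\to #3(#4)}
\newcommand{\Act}[3]{\mathtt{act}\ #1 : #2 = #3}
\newcommand{\Send}[3]{\mathtt{send}\ #1(#2)\to #3}
\newcommand{\Recv}[3]{\mathtt{recv}\ #1(#2)\leftarrow #3}
\newcommand{\Cond}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\Iter}[3]{\mathtt{while}\ #1\ \mathtt{do}\ #2\ \mathtt{exit}\ #3}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of Projection Correctness for Core ZipperGen Workflows
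via Trace Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
ZipperGen compiles a global workflow for LLM agents into local programs that
communicate over FIFO channels. Bollig, F\"ugger, and Nowak proved this
projection correct for all well-typed workflows built from messages, actions,
sequencing, conditionals, and loops. Once the reserved control messages are
erased, the finite complete executions of the local programs are exactly those
of the workflow. Moreover, every finite partial execution can be completed. We
give a short, self-contained proof of both statements under the same
hypotheses. It leaves the given execution intact and repairs an arbitrary tuple
of complete local traces that extends it. One replacement lemma then yields
soundness and deadlock-freedom, without any decomposition of partial executions
and without prefix-freeness of local trace languages.
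\end{abstract}

\section{Introduction}
\label{sec:intro}

A team of agents based on large language models (LLMs) can be programmed by
writing one global workflow and projecting it onto the individual agents.
Bollig, F\"ugger, and Nowak~\cite{BFN26} developed this approach in the
ZipperGen language, whose executions are message sequence charts (MSCs). In the
projected program, the owner of a conditional or loop announces each of its
decisions by control messages. Their main theorem says that a well-typed
workflow and its projection have the same finite complete MSCs, up to these
messages. They also show that the projection is deadlock-free, in the sense that
every finite partial execution has a finite completion.

The difficulty is asynchrony: one agent may have left a subworkflow that another
has not yet entered. The proof in~\cite{BFN26} handles this by cutting the given
execution along the syntax of the workflow. Cuts may pass through unfinished
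traces and half-delivered broadcasts, and what remains must each time be shown
to be an MSC. The argument takes ten lemmas and is organized around the
\emph{Zipper lemma}, an induction with a four-part postcondition.

\paragraph{Contributions.}
We prove the same theorem and the same deadlock-freedom result from two lemmas.
The first is bookkeeping: the global semantics and the local trace languages are
homomorphic images of one set of MSCs. The second carries the argument. Given an
execution $M$, let each agent complete its own trace without regard to the
others. The completions may disagree on a decision. At the first such decision
in program order, however, an agent that expects the wrong value cannot have
received it in $M$. The rest of its trace therefore lies outside $M$ and may be
overwritten.

The execution $M$ is thus never cut. We factorize only complete local traces,
which factorize by definition, and any factorization will do. This removes the
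need for the Zipper lemma and its consequences, the two stripping lemmas,
prefix-freeness, boundary-aligned factorization, control decomposition, and
preservation of MSCs under erasure. Of the auxiliary facts in~\cite{BFN26}, we
retain only that a product of complete MSCs is a complete MSC, and we reprove
it. No outside result is used.

\paragraph{Related work.}
The closest work is~\cite{BFN26}, to which the language, the projection, and the
statements are due. We also take from it the decision blocks, the observation
that FIFO matching forces a received decision to equal the owner's, the idea of
carrying a suffix through the induction, and the secondary induction on the
owner's word for loops. Bollig~\cite{Bollig26} adds parallel regions to the
language and extends the Zipper argument to them. The enriched semantics used
below appears there as Definition~2.8, and that paper also shows that it
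coincides with the semantics of the projection. Our contribution is the proof by
replacement. We do not treat parallel regions.

Alur, Etessami, and Yannakakis~\cite{AEY03} characterize deadlock-free
realizability of a set of MSCs by closure conditions. One of them asks that a
partial MSC be a prefix of a specified MSC whenever this is true on each process
separately. Our replacement lemma is a condition of this kind, strengthened by a
left and a right context so that it is preserved by sequential composition. For
multiparty session types, Li et al.~\cite[Lemma~6.3]{LSWZ23} show that all roles
are consistent with one global run, by induction on the events of a trace.
Treating self-contained blocks of an asynchronous program one after another goes
back to the communication-closed layers of Elrad and Francez~\cite{EF82}.

In choreographic programming, choices and loops with a designated decider were
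studied by Qiu et al.~\cite{QZCY07}, and HasChor~\cite{SKK23} broadcasts the
value of a condition. B\"ohler et al.~\cite{BDRWM26} give a concise mechanized
correctness proof for projection with such broadcasts. Communication is
synchronous in their model, so a broadcast is never half delivered.

\paragraph{Outline.}
Section~\ref{sec:example} shows the replacement step on a small workflow.
Sections~\ref{sec:global} and~\ref{sec:local} recall the definitions
of~\cite{BFN26} in a compact notation. Section~\ref{sec:projection} gives the
projection and states the results, and Section~\ref{sec:conclusion} discusses
their scope. Appendix~\ref{app:proofs} contains the full proofs.

\section{Introductory Example}
\label{sec:example}

In the following workflow, $B$ sends some number of messages to $A$ and then
performs a local action:
\[
\bigl(\Iter{c@B}{\Msg{B}{x}{A}{y}}{\varepsilon}\bigr)\ ;\ \Act{B}{r}{f(x)}.
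\]
Write $\gamma^\nu$ for the event in which $B$ decides $\nu\in\{\top,\bot\}$, and
${!\nu}$ and ${?\nu}$ for sending and receiving that decision. Write ${!x}$ and
${?y}$ for the two ends of the user message, and $a$ for the action. The
projected programs of $B$ and $A$ have the trace languages
\[
(\gamma^\top\,{!\top}\,{!x})^*\;\gamma^\bot\,{!\bot}\;a
\qquad\text{and}\qquad
({?\top}\,{?y})^*\;{?\bot}.
\]
Consider a partial execution $M$ in which $B$ has run two iterations and
finished, while $A$ has received only the first decision. Completing each word
on its own may give the following tuple $T$, in which $M$ is underlined:
\[
T_B=\underline{\gamma^\top\,{!\top}\,{!x}\;\gamma^\top\,{!\top}\,{!x}\;
\gamma^\bot\,{!\bot}\;a},
\qquad
T_A=\underline{{?\top}}\,{?y}\;{?\bot}.
\]
This tuple is not an MSC, because the third receive ${?\bot}$ faces the third
send ${!\top}$. For the same reason, that receive cannot belong to $M$. We may
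therefore overwrite it by any continuation that starts with ${?\top}$. Taking
${?\top}\,{?y}\;{?\bot}$ gives a complete MSC that extends $M$. A continuation
with too many iterations would also do, since it would be corrected in the same
way at the next decision. The fact that $B$ has already left the loop plays no
role.

\section{Global Workflows}
\label{sec:global}

\subsection{Syntax}

Let $\mathscr L$ be a finite set of \emph{lifelines}, with a FIFO channel
$A\to B$ for all distinct $A,B\in\mathscr L$. Payloads $\vec x,\vec y$ are
finite lists of typed variables and constants. The constants include $\top$ and
$\bot$, and $\nu$ always denotes one of these two.

\begin{definition}[Workflows]
Workflows are given by
\begin{align*}
P ::={}& \varepsilon \mid \Msg{A}{\vec x}{B}{\vec y}
\mid \Act{A}{\vec y}{f(\vec x)} \mid P_1;P_2 \mid{}\\
&\Cond{c@B}{P_\top}{P_\bot} \mid \Iter{c@B}{P_\top}{P_\bot}
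\end{align*}
where $A\neq B$ in a message, $f$ is an action symbol whose outputs $\vec y$ are
variables, and $c$ is a Boolean condition. The first three forms are
\emph{atomic}. The last two are \emph{control constructs} with \emph{owner} $B$.
\end{definition}

A sent payload $\vec x$ \emph{matches} a received payload $\vec y$ if the two
have equal length and, for each $i$, either $y_i$ is a constant and $x_i=y_i$,
or $y_i$ is a variable of the same type as $x_i$. A workflow is \emph{well
typed} if $\vec x$ matches $\vec y$ in each of its message statements and its
actions and conditions are locally type-correct. Only the requirement on
messages will be used.

\subsection{Semantics}

The alphabet $\Sigma_A$ of lifeline $A$ consists of sends $\Send{A}{\vec x}{B}$,
receives $\Recv{A}{\vec y}{B}$, actions $\Act{A}{\vec y}{f(\vec x)}$, and choice
letters $\mathsf{if}_\nu(c@A)$ and $\mathsf{while}_\nu(c@A)$. We add an end
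marker $\#$, which is neither a send nor a receive. No program produces it, so
it does not change the semantics of any program.

A \emph{tuple} is an element $T=(T_X)_{X\in\mathscr L}$ of the monoid
$\prod_{X\in\mathscr L}\Sigma_X^*$. The product is componentwise concatenation
and is written by juxtaposition. Products and the Kleene star of sets have their
usual meaning. We write $\preceq$ for the prefix order on words and,
componentwise, on tuples. The \emph{events} of a tuple are the positions of its
words. On each channel, the $i$th send is \emph{paired} with the $i$th receive
whenever both exist.

\begin{definition}[MSC]
\label{def:msc}
A tuple is an \emph{MSC} if
\begin{enumerate}
\item each receive is paired with a send;
\item in each pair, the payload of the send matches that of the receive;
\item the graph with an edge from each event to the next one on its lifeline,
and from each send to its paired receive, is acyclic.
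\end{enumerate}
An MSC is \emph{complete} if each send is paired as well.
\end{definition}

A complete MSC has equally many sends and receives on every channel. It follows
that \emph{the product of two complete MSCs is a complete MSC}: its pairs are
exactly those of the two factors, and no edge leads from the second factor back
to the first.

For an atomic workflow $P$, define a tuple $M^P$ as follows, with all
unmentioned components empty. If $P=\varepsilon$, it has no events. If $P$ is an
action of $A$, it has that action letter on $A$. If
$P=\Msg{A}{\vec x}{B}{\vec y}$, it has $\Send{A}{\vec x}{B}$ on $A$ and
$\Recv{B}{\vec y}{A}$ on $B$. For a control construct with guard $c@B$, let
$\gamma^\nu$ be $\mathsf{if}_\nu(c@B)$ or $\mathsf{while}_\nu(c@B)$, according
to the kind of construct. Let $\Gamma^\nu$ be the tuple whose only letter is
$\gamma^\nu$, on $B$. The construct will always be clear from the context.

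\begin{definition}[Workflow Semantics]
\label{def:sem}
For a well-typed workflow $P$, let
\[
\sem P=
\begin{cases}
\{M^P\} & \text{if $P$ is atomic},\\
\sem{P_1}\,\sem{P_2} & \text{if } P=P_1;P_2,\\
\Gamma^\top\sem{P_\top}\ \cup\ \Gamma^\bot\sem{P_\bot}
  & \text{if $P$ is a conditional},\\
\bigl(\Gamma^\top\sem{P_\top}\bigr)^*\ \Gamma^\bot\sem{P_\bot}
  & \text{if $P$ is a loop}.
\end{cases}
\]
\end{definition}

\section{Distributed Agent Programs}
\label{sec:local}

A local program branches either on a condition of its own or on a value that it
receives.

\begin{definition}[Local Programs and Traces]
\label{def:local}
The local programs of lifeline $A$ are given by
\[
S::=\varepsilon\mid a\mid S_1;S_2\mid \Cond{g}{S_\top}{S_\bot}
\mid \Iter{g}{S_\top}{S_\bot}.
\]
Here $a\in\Sigma_A$ is a send, a receive, or an action. The guard $g$ is either
$c@A$ or $A(z,\vec y)\leftarrow B$, with $z$ a Boolean variable and $B\neq A$.
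In the first case, let $g^\nu$ be the choice letter $\mathsf{if}_\nu(c@A)$ or
$\mathsf{while}_\nu(c@A)$, according to the construct. In the second, let
$g^\nu$ be $\Recv{A}{\nu,\vec y}{B}$. The set $\ltr S\subseteq\Sigma_A^*$ of
\emph{complete local traces} is defined by
$\ltr{\varepsilon}=\{\varepsilon\}$, $\ltr a=\{a\}$, and
\begin{align*}
\ltr{S_1;S_2}&=\ltr{S_1}\,\ltr{S_2},\\
\ltr{\Cond{g}{S_\top}{S_\bot}}&=g^\top\ltr{S_\top}\ \cup\ g^\bot\ltr{S_\bot},\\
\ltr{\Iter{g}{S_\top}{S_\bot}}&=\bigl(g^\top\ltr{S_\top}\bigr)^*\
g^\bot\ltr{S_\bot}.
\end{align*}
\end{definition}

\begin{definition}[Distributed Semantics and Deadlock-Freedom]
\label{def:distributed}
A \emph{distributed program} $\mathcal D=(S_X)_{X\in\mathscr L}$ has one local
program per lifeline. Its complete and partial executions are
\begin{align*}
\sem{\mathcal D}&=\textstyle
\{M\in\prod_X\ltr{S_X}\mid M\text{ is a complete MSC}\},\\
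\sempref{\mathcal D}&=\textstyle
\{M\mid M\text{ is an MSC and }M\preceq T\text{ for some }
T\in\prod_X\ltr{S_X}\}.
\end{align*}
It is \emph{deadlock-free} if each member of $\sempref{\mathcal D}$ is a prefix
of a member of $\sem{\mathcal D}$.
\end{definition}

\section{From Global to Distributed Programs}
\label{sec:projection}

We recall the projection and describe the executions that it is meant to
produce. We then state that it produces no others.

\subsection{Projection}

Let $P$ be a control construct with owner $B$. Its \emph{recipients} are the
lifelines other than $B$ that occur in $P$, whether in a message, in an action,
or as an owner. The construct has a constant $\kappa^P$, its \emph{control tag}.
As in~\cite{BFN26}, tags are \emph{reserved}: no variable or constant in a
workflow has their type. Let $\beta^\nu$ be the sequence of the sends
$\Send{B}{\nu,\kappa^P}{X}$, one for each recipient $X$, in a fixed order.

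\begin{definition}[Projection]
\label{def:projection}
For atomic $P$, let $\pi_X(P)$ be the word $M^P_X$, which has at most one
letter, read as a local program. Let $\pi_X(P_1;P_2)=\pi_X(P_1);\pi_X(P_2)$. For
$P=\Cond{c@B}{P_\top}{P_\bot}$, let $\pi_X(P)$ be
\[
\begin{cases}
\Cond{c@B}{(\beta^\top;\pi_B(P_\top))}{(\beta^\bot;\pi_B(P_\bot))}
  &\text{if }X=B,\\
\Cond{X(z,\kappa^P)\leftarrow B}{\pi_X(P_\top)}{\pi_X(P_\bot)}
  &\text{if $X$ is a recipient},\\
\varepsilon&\text{otherwise},
\end{cases}
\]
with $z$ fresh. Loops are projected by the same rule with
$\mathtt{while}/\mathtt{do}/\mathtt{exit}$ in place of
$\mathtt{if}/\mathtt{then}/\mathtt{else}$. The projected program is
$\mathcal D_P=(\pi_X(P))_{X\in\mathscr L}$.
\end{definition}

The map $\erase$ deletes from a tuple all sends and receives that carry a
control tag. We abbreviate
\[
L_X(P)=\ltr{\pi_X(P)}
\qquad\text{and}\qquad
\Loc(P)=\prod_{X\in\mathscr L}L_X(P).
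\]
The components of a tuple in $\Loc(P)$ are chosen independently, so such a tuple
need not be an MSC. The intended executions are those in which all lifelines
follow the same decisions.

\begin{definition}[Decision Blocks and Enriched Semantics]
For a control construct $P$ with owner $B$, the \emph{decision block} $D^\nu$
has the word $\gamma^\nu\beta^\nu$ on $B$, the letter
$\Recv{X}{\nu,\kappa^P}{B}$ on each recipient $X$, and $\varepsilon$ elsewhere.
The \emph{enriched semantics} $\Enr(P)$ of a well-typed workflow is defined by
the recursion of Definition~\ref{def:sem}, with $D^\nu$ in place of
$\Gamma^\nu$.
\end{definition}

A decision block is a complete MSC. Indeed, each channel that it uses carries
one send and one receive with the same constant payload, and no edge leaves a
receive.

\begin{lemma}[Images of the Enriched Semantics]
\label{lem:images}
For every well-typed workflow $P$:
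\begin{enumerate}
\item $\Enr(P)$ is a nonempty set of complete MSCs;
\item $\{\erase(E)\mid E\in\Enr(P)\}=\sem P$;
\item $\{E_X\mid E\in\Enr(P)\}=L_X(P)$ for each lifeline $X$.
\end{enumerate}
In particular, each $L_X(P)$ is nonempty and
$\Enr(P)\subseteq\sem{\mathcal D_P}$.
\end{lemma}

\subsection{Correctness}

The two items below form Theorem~1 of~\cite{BFN26}.

\begin{theorem}[Correctness of Projection]
\label{thm:main}
For every well-typed workflow $P$, with control tags reserved, we have
$\sem{\mathcal D_P}=\Enr(P)$. Consequently:
\begin{enumerate}
\item each $M\in\sem P$ equals $\erase(\hat M)$ for some
$\hat M\in\sem{\mathcal D_P}$;
\item each $\hat M\in\sem{\mathcal D_P}$ satisfies $\erase(\hat M)\in\sem P$.
\end{enumerate}
\end{theorem}

As in~\cite{BFN26}, all executions are finite. Tags are reserved only so that
erasure spares user messages in Lemma~\ref{lem:images}(2), and we never use that
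different constructs have different tags.

In view of Lemma~\ref{lem:images}, it remains to show that every complete
execution of $\mathcal D_P$ lies in $\Enr(P)$. This will follow from the next
lemma.

\begin{lemma}[Replacement]
\label{lem:replace}
Let $P$ be a well-typed workflow and $T\in\Loc(P)$. Let $M$ be an MSC, $C$ a
complete MSC, and $V$ any tuple. Then
\[
M\preceq C\,T\,V
\quad\Longrightarrow\quad
M\preceq C\,E\,V\ \text{ for some }E\in\Enr(P).
\]
\end{lemma}

One may think of $C$ as the part that has been repaired and of $V$ as the part
that has not been examined yet. Neither $V$ nor $CTV$ has to be an MSC, and on
each lifeline $M$ may end anywhere in $C$, $T$, or $V$. The conclusion has the
same shape as the premise, so sequential composition is handled by applying the
lemma twice.

Taking end markers for $V$ gives Theorem~\ref{thm:main}. Taking $C$ and $V$
empty gives Corollary~1 of~\cite{BFN26}.

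\begin{corollary}[Deadlock-Freedom]
\label{cor:deadlock}
If $P$ is a well-typed workflow, then $\mathcal D_P$ is deadlock-free.
\end{corollary}

The Zipper lemma of~\cite{BFN26} is also a consequence. It is not used for the
results above, and we record it only for comparison.

\begin{corollary}[Zipper Lemma]
\label{cor:zipper}
Let $P$ be a well-typed workflow, and let $U,V$ be tuples such that $UV$ is an
MSC. Suppose that each $U_X$ is a prefix of a word in $L_X(P)$, and that
$U_X\in L_X(P)$ whenever $V_X\neq\varepsilon$. Then there is
$E\in\sem{\mathcal D_P}$ such that $U\preceq E$, the tuple $EV$ is an MSC, and
$E_X=U_X$ whenever $V_X\neq\varepsilon$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

For well-typed workflows and finite executions, soundness and deadlock-freedom
of the ZipperGen projection come from one observation: a recipient that expects
the wrong decision has not received it, so its remaining trace can be replaced.
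The acyclicity of the given execution is not needed for this step.

Unlike the original proof, ours has not been checked in a proof assistant. It
does not address infinite executions. Nor does it cover the parallel regions
of~\cite{Bollig26}, where local traces are shuffled and a concatenation context
$C\,(\cdot)\,V$ no longer describes the position of a subworkflow.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:images} (Images of the Enriched Semantics)}

Each defining clause of $\Enr$ preserves nonemptiness. Every member of $\Enr(P)$
is a product of decision blocks and of tuples $M^Q$ with $Q$ atomic and well
typed. These factors are complete MSCs, and hence so is their product. This
proves~(1).

Items (2) and~(3) follow by structural induction, because taking images under a
monoid morphism commutes with union, product, and star. For~(2), the morphism
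$\erase$ fixes each $M^Q$ and sends $D^\nu$ to $\Gamma^\nu$. It therefore turns
the clauses for $\Enr$ into those of Definition~\ref{def:sem}.

For~(3), use the morphism $T\mapsto T_X$. We need that $L_X$ satisfies the
clauses of Definition~\ref{def:sem} with $M^P_X$ and $D^\nu_X$ in place of $M^P$
and $\Gamma^\nu$. If $X$ occurs in $P$, this is what
Definitions~\ref{def:local} and~\ref{def:projection} say. If it does not, both
sides of the clause are $\{\varepsilon\}$, since a workflow in which $X$ does
not occur projects onto $X$ as a sequence of empty programs.
\qed

\subsection{Proof of Lemma~\ref{lem:replace} (Replacement)}

Fix the MSC $M$. Call a pair $(P,T)$ with $T\in\Loc(P)$ \emph{good} if the
implication of the lemma holds for all complete MSCs $C$ and all tuples $V$. We
show that every pair is good by structural induction on $P$ and, when $P$ is a
loop with owner $B$, by a secondary induction on the length $|T_B|$.

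\paragraph{Atomic case.}
Here $\Loc(P)=\{M^P\}=\Enr(P)$, so take $E=T$.

\paragraph{Composition case.}
For any two pairs, we claim:
\begin{equation}
\label{eq:compose}
\text{if $(P_1,T^1)$ and $(P_2,T^2)$ are good, then so is
$(P_1;P_2,\ T^1T^2)$.}
\end{equation}
Let $M\preceq CT^1T^2V$. The first pair, with contexts $C$ and $T^2V$, gives
$E^1\in\Enr(P_1)$ with $M\preceq CE^1T^2V$. Now $CE^1$ is a complete MSC. So the
second pair, with contexts $CE^1$ and $V$, gives $E^2\in\Enr(P_2)$ with
$M\preceq CE^1E^2V$. As $E^1E^2\in\Enr(P_1;P_2)$, this
proves~\eqref{eq:compose}. The case follows because
$\Loc(P_1;P_2)=\Loc(P_1)\,\Loc(P_2)$.

\paragraph{Control case.}
Let $P$ be a conditional or a loop with owner $B$. Let $Q_\nu$ be what remains
to be run after decision $\nu$. That is, $Q_\nu=P_\nu$, except that
$Q_\top=P_\top;P$ for a loop. Unfolding the star once in the case of a loop, and
then taking components by Lemma~\ref{lem:images}(3), we get
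\begin{equation}
\label{eq:unfold}
\Enr(P)=\bigcup_{\nu}D^\nu\,\Enr(Q_\nu)
\qquad\text{and}\qquad
L_X(P)=\bigcup_{\nu}D^\nu_X\,L_X(Q_\nu).
\end{equation}

Let $M\preceq CTV$, and fix $\nu$ with $T_B\in D^\nu_B\,L_B(Q_\nu)$. Say that a
lifeline $X$ \emph{agrees} if $T_X\in D^\nu_X\,L_X(Q_\nu)$. The owner agrees. So
does every $X$ that does not occur in $P$, since then $T_X=\varepsilon$ and this
set is $\{\varepsilon\}$.

Suppose that $X$ does not agree. Then $X$ is a recipient and,
by~\eqref{eq:unfold}, $T_X$ begins with a receive from $B$ with payload
$(\neg\nu,\kappa^P)$. On the channel $B\to X$, the complete MSC $C$ has the same
number $k$ of sends and receives. In $CTV$, this receive is therefore the
$(k+1)$st on the channel. The $(k+1)$st send is the one in $D^\nu_B$, with
payload $(\nu,\kappa^P)$. If the prefix $M$ contained the receive, it would
contain this send by Definition~\ref{def:msc}(1), and the pair would violate
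Definition~\ref{def:msc}(2). Hence $M_X\preceq C_X$. The relation
$M\preceq CTV$ thus survives when we overwrite $T_X$ by any word of the nonempty
set $D^\nu_X\,L_X(Q_\nu)$.

Do this for every lifeline that does not agree. Since $T_B$ is unchanged and
$D^\nu_B$ contains the choice letter, we obtain
\[
M\preceq C\,D^\nu\,T'\,V
\qquad\text{with}\qquad
T'\in\Loc(Q_\nu)\quad\text{and}\quad|T'_B|<|T_B|.
\]
The pair $(Q_\nu,T')$ is good. If $Q_\nu=P_\nu$, this is the structural
induction hypothesis. Otherwise $Q_\nu=P_\top;P$, and $T'=T^1T^2$ with
$T^1\in\Loc(P_\top)$ and $T^2\in\Loc(P)$. Then $(P_\top,T^1)$ is good by the
structural hypothesis, and $(P,T^2)$ is good by the secondary hypothesis because
$|T^2_B|<|T_B|$. So~\eqref{eq:compose} applies.

Using this pair with the complete MSC $CD^\nu$ as left context, we find
$E'\in\Enr(Q_\nu)$ with $M\preceq CD^\nu E'V$. By~\eqref{eq:unfold}, the tuple
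$E=D^\nu E'$ lies in $\Enr(P)$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:images} gives $\Enr(P)\subseteq\sem{\mathcal D_P}$. Conversely,
let $T\in\sem{\mathcal D_P}$, and let $H$ be the tuple with the single letter
$\#$ on every lifeline. Then $T\in\Loc(P)$, and $TH$ is an MSC. Apply
Lemma~\ref{lem:replace} with $M=TH$, with $C$ empty, and with $V=H$. It gives
$E\in\Enr(P)$ such that $T_X\#\preceq E_X\#$ for all $X$. As $\#$ does not occur
in $E_X$, this forces $T_X=E_X$. Thus $\sem{\mathcal D_P}=\Enr(P)$, and both
items follow from Lemma~\ref{lem:images}(2).
\qed

\subsection{Proof of Corollary~\ref{cor:deadlock}}

A member $M$ of $\sempref{\mathcal D_P}$ is an MSC with $M\preceq T$ for some
$T\in\Loc(P)$. Lemma~\ref{lem:replace}, with $C$ and $V$ empty, gives
$M\preceq E$ for some $E\in\Enr(P)\subseteq\sem{\mathcal D_P}$.
\qed

\subsection{Proof of Corollary~\ref{cor:zipper}}

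Choose $T\in\Loc(P)$ with $U\preceq T$ and with $T_X=U_X$ whenever
$V_X\neq\varepsilon$. Let $H_X=\#$ if $V_X\neq\varepsilon$, and
$H_X=\varepsilon$ otherwise. Inserting markers changes no pair and creates no
cycle, so $UHV$ is an MSC. Since $UHV\preceq THV$, Lemma~\ref{lem:replace} gives
$E\in\Enr(P)\subseteq\sem{\mathcal D_P}$ with $UHV\preceq EHV$. If
$V_X=\varepsilon$, this says $U_X\preceq E_X$. Otherwise, comparing the first
occurrences of $\#$ gives $U_X=E_X$.

Consequently, the MSCs $E$ and $UV$ are both prefixes of $EV$, and each event of
$EV$ lies in one of them. A prefix that is an MSC contains the local
predecessors of its events and the sends paired with its receives. An unpaired
receive, a mismatched pair, or a cycle in $EV$ would therefore already occur in
$E$ or in $UV$. Hence $EV$ is an MSC.
\qed

\end{document}
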